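# Refinement of Reproducing Kernels with Prescribed Complements

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zhang proved that every kernel on an infinite input space has a nontrivial refinement, by adjoining one function to its reproducing kernel Hilbert space. We determine which spaces can be adjoined, up to a weight. For kernels $K$ and $L$ on an arbitrary set, there is a nowhere vanishing function $u$ such that $K(x,y)+u(x)L(x,y)\overline{u(y)}$ refines $K$ if and only if a Hall-type dimension inequality holds on every finite subset. The theorem of Xu and Zhang is the case $L\equiv1$. The criterion is proved for operator-valued kernels and for countably many complements at once. When it fails, a min-max formula gives the smallest possible overlap of the two spaces. For continuous kernels, we characterize the metric spaces on which the weight can always be chosen continuous. We also show that every continuous kernel on a metric space has a universal refinement.

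**Keywords:** reproducing kernel Hilbert spaces, refinement kernels, operator-valued kernels, Hall's condition, universal kernels

## 1. Introduction

Xu and Zhang (2009) asked when the reproducing kernel Hilbert space (RKHS) of a kernel can be enlarged without changing the norm of any function already in it. Their existence theorem says that this is always possible on an infinite input space. The enlargement supplied by their proof is one-dimensional, and the only property of the new function is that it was missing from the old space. When a kernel underfits, one would rather choose the new space in advance. This paper gives a necessary and sufficient condition for such a choice to be realizable after weighting.

Let us fix the terminology. A *kernel* on a nonempty set $X$ is a positive semi-definite function $K:X\times X\to\mathbb C$, and $\mathcal H_K$ is its RKHS. A kernel $G$ is a *refinement kernel* for $K$ if $\mathcal H_K$ is a subspace of $\mathcal H_G$ with the inherited norm. The refinement is *nontrivial* if $G\ne K$. By Aronszajn (1950), the refinement kernels for $K$ are the sums $K+L$ in which $L$ is a kernel with

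$$\mathcal H_K\cap\mathcal H_L=\{0\}. \tag{1}$$

The space $\mathcal H_L$ is then the orthogonal complement of $\mathcal H_K$. Condition (1) often fails, for instance for any two Gaussian kernels on $\mathbb R^d$. We therefore allow $L$ to be replaced by

$$L^u(x,y):=u(x)L(x,y)\overline{u(y)},$$

where the *weight* $u$ is a nowhere vanishing function. Such conformal changes of a kernel were used in learning by Amari and Wu (1999). They preserve zero sets and the moduli of normalized kernel values, and $g\mapsto ug$ is an isometry of $\mathcal H_L$ onto $\mathcal H_{L^u}$.

For a space $\mathcal H$ of functions on $X$ and $S\subseteq X$, let $\mathcal H[S]$ consist of the functions in $\mathcal H$ that vanish off $S$. In its simplest form, our main result (Theorem 8) says that *$K+L^u$ is a refinement kernel for $K$ for some weight $u$ if and only if*

$$\dim\mathcal H_K[S]+\dim\mathcal H_L[S]\le|S|\quad\text{for every finite }S\subseteq X. \tag{2}$$

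Thus finitely supported functions are the only obstruction. Nothing is assumed about the cardinality of $X$, the growth of the kernels or the separability of their spaces. For $L\equiv1$, condition (2) is automatic when $X$ is infinite, and it says that the matrix of $K$ is singular when $X$ is finite. This recovers Theorem 11 and Proposition 10 of Xu and Zhang (2009).

Later work on refinement went in other directions. Zhang et al. (2012) carried the theory, including the existence of nontrivial refinements, to operator-valued kernels, and we prove our criterion in that generality. Zhang and Zhao (2013) studied inclusions that need not be isometric. Steinwart (2020) showed that no RKHS on an uncountable compact metric space contains all continuous functions, which again provides one function to adjoin. His result follows from the case $L\equiv1$ of our Theorem 10.

Two classical subjects lie close to (2). For finite $X$ and finite-dimensional outputs, the criterion is a form of the matroid intersection theorem of Edmonds (1970), as applied to matrix spaces by Lovász (1989), and we claim no novelty in that case. Linear marriage theorems of this kind go back to Rado (1942); see Weaver (2026) for a recent account. In infinite dimensions, a theorem of von Neumann moves any nonclosed operator range in a separable Hilbert space off itself by a unitary operator (Fillmore and Williams, 1971). That operator need not respect the points of $X$, and the theorem fails without separability (ter Elst and Sauter, 2016). Here only pointwise multiplications are allowed.

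The paper has five sections. Section 2 introduces operator-valued kernels and the two known facts on which we build. In Section 3 we compute the smallest overlap of two RKHSs under weighting. The existence theorem and examples follow in Section 4. Section 5 treats continuous weights and universal refinements.

## 2. Weighted Kernels and Their Sums

Let $\Lambda$ be a nonzero separable complex Hilbert space. A *$\Lambda$-valued RKHS* on $X$ is a Hilbert space $\mathcal H$ of functions $X\to\Lambda$ on which every evaluation $E_xf:=f(x)$ is bounded. It is determined by its kernel $K(x,y):=E_xE_y^*$, which takes values in the space $\mathcal L(\Lambda)$ of bounded operators (see Zhang et al., 2012). Closed subspaces of $\mathcal H$ are again RKHSs. So is the space $\mathcal H|_Y$ of restrictions to a subset $Y$, with the quotient norm.

A *weight* is a function $u:X\to\mathcal L(\Lambda)$ whose values are injective. For a kernel $L$ we put $L^u(x,y):=u(x)L(x,y)u(y)^*$. As in the scalar case, $g\mapsto ug$ is an isometry of $\mathcal H_L$ onto $\mathcal H_{L^u}$.

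Throughout, $\mathbb J$ is either $\{1,\dots,m\}$ or $\mathbb N$. The symbol $\oplus$ denotes an orthogonal sum in which each summand keeps its own norm. The first fact that we need is a countable version of (1).

**Lemma 1** *Let $K$ and $L_j$, $j\in\mathbb J$, be $\mathcal L(\Lambda)$-valued kernels with $\sum_j\|L_j(x,x)\|<\infty$ for each $x$. Suppose that $f+\sum_jg_j=0$, with $f\in\mathcal H_K$, $g_j\in\mathcal H_{L_j}$ and $\sum_j\|g_j\|^2<\infty$, holds only when all terms vanish. Then $G:=K+\sum_jL_j$ is a kernel and $\mathcal H_G=\mathcal H_K\oplus\bigoplus_j\mathcal H_{L_j}$.*

**Proof** On the external orthogonal sum of these spaces, define $E_x(f,(g_j)):=f(x)+\sum_jg_j(x)$. This map is bounded by the Cauchy–Schwarz inequality, and $E_xE_y^*=G(x,y)$. By hypothesis the maps $E_x$ have no common nonzero null vector. They therefore identify the external sum with an RKHS whose kernel is $G$. ■

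The second fact is due to Lovász (1989). For a space $\mathcal A$ of linear maps and a subspace $V$ of their domain, write $\mathcal AV:=\operatorname{span}\{Av:A\in\mathcal A,\ v\in V\}$.

**Lemma 2** *Let $U,W$ be finite-dimensional, and let $\mathcal A$ be a linear space of maps $U\to W$ that is spanned by maps of rank one. If $\dim\mathcal AV\ge\dim V$ for every subspace $V\subseteq U$, then $\mathcal A$ contains an injective map.*

**Proof** Let $\mathcal A$ be spanned by finitely many maps $v\mapsto a_i(v)b_i$, where $a_i\in U^*$ and $b_i\in W$. Consider the index sets $T$ for which $(a_i)_{i\in T}$ and $(b_i)_{i\in T}$ are both linearly independent. The matroid intersection theorem (Edmonds, 1970) states that their largest size is

$$\min_R\big(\dim\operatorname{span}\{b_i:i\in R\}+\dim\operatorname{span}\{a_i:i\notin R\}\big).$$

Given $R$, put $V:=\bigcap_{i\notin R}\ker a_i$. The first term is at least $\dim\mathcal AV\ge\dim V$, and the second equals $\dim U-\dim V$. Hence some such $T$ has $\dim U$ elements, and $v\mapsto\sum_{i\in T}a_i(v)b_i$ is injective. ■

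## 3. Characterization of the Smallest Overlap

In this section $\Lambda$ and $\Gamma$ are nonzero separable Hilbert spaces, $\mathcal H$ is a $\Lambda$-valued RKHS on $X$, and $\mathcal M$ is a $\Gamma$-valued RKHS on $X$. Allowing two output spaces will let us treat many complements at once.

Let $\mathcal S$ be the Hilbert space of Hilbert–Schmidt operators from $\Gamma$ to $\Lambda$. The *overlap* associated with $u\in\mathcal S^X$ is

$$\mathcal N(u):=\{g\in\mathcal M:ug\in\mathcal H\}.$$

We identify $\Lambda^S$ with the functions $X\to\Lambda$ that vanish off $S$, and write $\delta_x$ for the indicator function of $\{x\}$. Let $q:\Lambda^X\to\Lambda^X/\mathcal H$ be the algebraic quotient map. For finite $S$, set

$$c_{\mathcal H}(S):=\dim q(\Lambda^S)=\dim\big(\Lambda^S/\mathcal H[S]\big).$$

Dimensions take values in $\{0,1,\dots,\infty\}$, and $\infty\le\infty$ counts as true. Define

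$$\Delta(\mathcal H,\mathcal M):=\sup\big\{\dim\mathcal M[S]-c_{\mathcal H}(S):S\text{ finite},\ c_{\mathcal H}(S)<\infty\big\}.$$

The empty set shows that $\Delta(\mathcal H,\mathcal M)\ge0$. Equality means that

$$\dim\mathcal M[S]\le c_{\mathcal H}(S)\quad\text{for every finite }S\subseteq X. \tag{3}$$

The map $g\mapsto q(ug)$ sends $\mathcal M[S]$ into $q(\Lambda^S)$, and its null space lies in $\mathcal N(u)$. Consequently,

$$\dim\mathcal N(u)\ge\Delta(\mathcal H,\mathcal M),\qquad u\in\mathcal S^X. \tag{4}$$

We shall show that this bound is attained, passing from finite to countable and then to arbitrary input spaces.

### 3.1 Finite and Countable Input Spaces

Suppose that $X$ is at most countable. Then $\mathcal S^X$ is completely metrizable in the product topology. A subset is *residual* if it contains a countable intersection of dense open sets, and residual sets are dense by the Baire theorem.

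For $x\in X$, $r\in\mathbb N$ and $\eta$ in a fixed orthonormal basis of $\Gamma$, let $C(x,\eta,r)$ be the set of $u\in\mathcal S^X$ for which some $(f,g)\in\mathcal H\oplus\mathcal M$ satisfies

$$f=ug,\qquad (g(x),\eta)=1,\qquad \|f\|^2+\|g\|^2\le r^2. \tag{5}$$

The union of these countably many sets is $\{u:\mathcal N(u)\ne\{0\}\}$. Each of them is closed. Indeed, if $u_n\to u$ and $(f_n,g_n)$ satisfies (5) for $u_n$, then a subsequence of $(f_n,g_n)$ converges weakly, and its limit satisfies (5) for $u$.

**Lemma 3** *If $X$ is finite and (3) holds, then $\{u:\mathcal N(u)=\{0\}\}$ is residual in $\mathcal S^X$.*

**Proof** Put $X_0:=\{x:c_{\mathcal H}(\{x\})<\infty\}$. We first show that $C(x,\eta,r)$ has empty interior when $x\notin X_0$.

Otherwise it has an interior point $u_0$ all of whose values have finite rank. The space $F:=\prod_{y\in X}\operatorname{ran}u_0(y)$ is finite-dimensional. For every sufficiently small $\xi\in\Lambda$, adding the operator $(\cdot,\eta)\xi$ to $u_0(x)$ gives another point of $C(x,\eta,r)$. By (5), there are $f\in\mathcal H$ and $g\in\mathcal M$ with $f=u_0g+\xi\delta_x$. Since $u_0g\in F$, we obtain $q(\Lambda\delta_x)\subseteq q(F)$. This contradicts $x\notin X_0$. It follows that

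$$\mathcal N(u)\subseteq\mathcal M[X_0] \tag{6}$$

for all $u$ in a residual set.

The space $W:=q(\Lambda^{X_0})$ is finite-dimensional, and by (3) so is $U:=\mathcal M[X_0]$. Define $A_u:U\to W$ by $A_ug:=q(ug)$, and let $\mathcal A:=\{A_u:u\in\mathcal S^X\}$. The map $A_u$ depends only on the restriction of each $u(x)$ to a finite-dimensional subspace of $\Gamma$. Hence $\mathcal A$ is spanned by the maps

$$g\mapsto(g(x),\zeta)\,q(\xi\delta_x),\qquad x\in X_0,\ \zeta\in\Gamma,\ \xi\in\Lambda,$$

which have rank at most one. If $V\subseteq U$ is a subspace and $T$ is the union of the supports of its elements, then $\mathcal AV=q(\Lambda^T)$. By (3),

$$\dim\mathcal AV=c_{\mathcal H}(T)\ge\dim\mathcal M[T]\ge\dim V.$$

Lemma 2 provides $u_1$ such that $A_{u_1}$ is injective.

The subspace $\mathcal H[X_0]$ of $\Lambda^{X_0}$ is the range of a bounded operator and has finite codimension, so it is closed. Therefore $u\mapsto A_u$ is continuous, and the set of $u$ with $A_u$ injective is open. This set is also dense, because $A_{u+tu_1}=A_u+tA_{u_1}$ is injective for all but finitely many scalars $t$. If $u$ belongs to it and satisfies (6), then $\mathcal N(u)=\{0\}$. ■

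The next lemma is the central step. It rests on the observation that, at a point where $u$ is still free, almost any single linear relation between $f(x)$ and $g(x)$ can be made a consequence of $f(x)=u(x)g(x)$.

**Lemma 4** *If $X$ is at most countable and (3) holds, then $\{u:\mathcal N(u)=\{0\}\}$ is residual in $\mathcal S^X$.*

**Proof** Suppose that some $C(x_0,\eta,r)$ has an interior point. Then it contains $\Omega\times\mathcal S^{X\setminus S}$ for some nonempty finite $S$ and some nonempty open $\Omega\subseteq\mathcal S^S$.

The spaces $\mathcal H[S]$ and $\mathcal M[S]$, regarded as RKHSs on $S$, satisfy (3). By Lemma 3 we may choose $(u(x))_{x\in S}\in\Omega$ such that

$$f\in\mathcal H[S],\quad g\in\mathcal M[S],\quad f=ug\text{ on }S\quad\Longrightarrow\quad f=0,\ g=0. \tag{7}$$

Consider the continuous linear functionals on $\mathcal H\oplus\mathcal M$ of the form

$$\ell(f,g)=\sum_{x\in S}\big(f(x)-u(x)g(x),\xi_x\big)+\sum_{x\in T}\big[(f(x),\xi_x)-(g(x),\zeta_x)\big], \tag{8}$$

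where $T\subseteq X\setminus S$ is finite, $\xi_x\in\Lambda$ and $\zeta_x\in\Gamma$. They form a linear space. A pair annihilated by all of them vanishes off $S$ and satisfies $f=ug$ on $S$, so it is zero by (7). Thus the functionals (8) are norm dense in the dual of $\mathcal H\oplus\mathcal M$.

Choose $\ell$ of the form (8) at distance less than $1/r$ from the functional $(f,g)\mapsto(g(x_0),\eta)$. After a small perturbation we may assume that $\xi_x\ne0$ for all $x\in T$. Extend $u$ by

$$u(x):=\frac{(\cdot,\zeta_x)\,\xi_x}{\|\xi_x\|^2},\qquad x\in T,$$

and arbitrarily off $S\cup T$. Then $(u(x)g(x),\xi_x)=(g(x),\zeta_x)$ for $x\in T$. Hence $\ell(f,g)=0$ whenever $f=ug$.

On the other hand, $u\in C(x_0,\eta,r)$. The corresponding pair in (5) gives

$$1=|(g(x_0),\eta)-\ell(f,g)|<1,$$

a contradiction. All the closed sets $C(x,\eta,r)$ are therefore nowhere dense. ■

### 3.2 Arbitrary Input Spaces

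Restriction to a subset can create finitely supported functions and so destroy (3). We show that there are enough countable subsets for which this does not happen.

**Lemma 5** *Every point of $X$ lies in an at most countable set $Y$ such that, as spaces of functions on $S$,*

$$(\mathcal H|_Y)[S]=\mathcal H[S],\qquad(\mathcal M|_Y)[S]=\mathcal M[S]$$

*for all finite $S\subseteq Y$.*

**Proof** For $A\subseteq X$, let $V_A\subseteq\mathcal H$ be the closed span of the spaces $E_x^*\Lambda$, $x\in A$. Its orthogonal complement consists of the functions that vanish on $A$.

Fix a finite set $S$, and let $P$ be the orthogonal projection onto $V_{X\setminus S}$. The space $PV_S$ is separable, so it is contained in $V_{D(S)}$ for some at most countable $D(S)\subseteq X\setminus S$. If $f\in\mathcal H$ vanishes on $D(S)$, then

$$(Pf,v)=(f,Pv)=0,\qquad v\in V_S.$$

Thus $Pf$ vanishes on $S$, and $f$ agrees on $S$ with $f-Pf\in\mathcal H[S]$. Enlarge $D(S)$ within $X\setminus S$, keeping it countable, so that the same is true for $\mathcal M$.

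Let $Y_1$ consist of the given point. Obtain $Y_{n+1}$ from $Y_n$ by adding $D(S)$ for all finite $S\subseteq Y_n$. The set $Y:=\bigcup_nY_n$ is at most countable, and $D(S)\subseteq Y\setminus S$ for each finite $S\subseteq Y$. This gives the inclusions from left to right. The reverse inclusions are immediate. ■

**Theorem 6** *Let $X$ be any nonempty set and $\mathcal O$ any residual subset of $\mathcal S$. Then*

$$\min_{u\in\mathcal O^X}\dim\mathcal N(u)=\Delta(\mathcal H,\mathcal M).$$

**Proof** Write $\Delta:=\Delta(\mathcal H,\mathcal M)$. In view of (4), it suffices to find $u\in\mathcal O^X$ with $\dim\mathcal N(u)\le\Delta$ when $\Delta$ is finite. We use induction on $\Delta$.

Let $\Delta=0$. We use a maximality argument modeled on the use of waves in infinite matching theory (see Aharoni and Ziv, 1998). Call a pair $(A,u)$, with $A\subseteq X$ and $u\in\mathcal O^A$, *rigid* if

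$$f\in\mathcal H,\quad g\in\mathcal M,\quad f=ug\text{ on }A\quad\Longrightarrow\quad g=0\text{ on }A.$$

The empty pair is rigid, and so is the union of a chain of rigid pairs. By Zorn's lemma there is a maximal rigid pair $(A,u)$.

Suppose that $A\ne X$. The RKHSs $\mathcal H':=\mathcal H[X\setminus A]$ and $\mathcal M':=\mathcal M[X\setminus A]$ on $X\setminus A$ satisfy (3). By Lemma 5, so do $\mathcal H'|_Y$ and $\mathcal M'|_Y$ for some nonempty, at most countable $Y\subseteq X\setminus A$. The set $\mathcal O^Y$ is residual in $\mathcal S^Y$. Lemma 4 therefore lets us define $u$ on $Y$, with values in $\mathcal O$, so that the overlap of the two restricted spaces is zero.

If now $f=ug$ on $A\cup Y$, then $g$ and $f$ vanish on $A$ by rigidity. Hence $f\in\mathcal H'$ and $g\in\mathcal M'$, and so $g$ vanishes on $Y$ as well. This contradicts maximality. Thus $A=X$ and $\mathcal N(u)=\{0\}$.

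Let $0<\Delta<\infty$. The finite sets $S$ with $c_{\mathcal H}(S)<\infty$ are closed under finite unions and intersections. On these sets put $\varphi(S):=\dim\mathcal M[S]-c_{\mathcal H}(S)$. We have

$$\mathcal M[S]\cap\mathcal M[T]=\mathcal M[S\cap T],\qquad \mathcal M[S]+\mathcal M[T]\subseteq\mathcal M[S\cup T],$$

$$q(\Lambda^S)+q(\Lambda^T)=q(\Lambda^{S\cup T}),\qquad q(\Lambda^{S\cap T})\subseteq q(\Lambda^S)\cap q(\Lambda^T).$$

These relations give $\varphi(S)+\varphi(T)\le\varphi(S\cup T)+\varphi(S\cap T)$. The intersection of two maximizers of $\varphi$ is therefore a maximizer, and some maximizer $S_0$ is contained in all the others.

Since $\Delta>0$, there is a nonzero $g_0\in\mathcal M[S_0]$. Let $\mathcal M_1$ be its orthogonal complement in $\mathcal M$. Replacing $\mathcal M$ by $\mathcal M_1$ lowers $\varphi$ by one at every maximizer and raises it nowhere. Hence $\Delta(\mathcal H,\mathcal M_1)=\Delta-1$. By induction, some $u\in\mathcal O^X$ satisfies $\dim(\mathcal N(u)\cap\mathcal M_1)\le\Delta-1$, and then $\dim\mathcal N(u)\le\Delta$. ■

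Even the case $\mathcal H=\{0\}$ has content. It gives a version of Rado's theorem for dense spans.

**Corollary 7** *Let $V_x$, $x\in X$, be separable closed subspaces of a Hilbert space $\mathcal W$. One can choose vectors $v_x\in V_x$ whose span is dense in $\mathcal W$ if and only if, for every finite $S$, the closed span of the $V_x$ with $x\notin S$ has codimension at most $|S|$.*

**Proof** Necessity is clear. For sufficiency, take bounded operators $T_x:\ell^2\to\mathcal W$ with range $V_x$. By the case $S=\emptyset$, a vector $w$ is determined by the function $x\mapsto T_x^*w$. These functions, with the norm of $w$, form an $\ell^2$-valued RKHS $\mathcal M$, and the hypothesis says that $\dim\mathcal M[S]\le|S|$. Apply Theorem 6 with $\Lambda=\mathbb C$ and $\mathcal H=\{0\}$. Write $u(x)=(\cdot,\zeta_x)$ and put $v_x:=T_x\zeta_x$. ■

The algebraic analogue is false, for the same reason that Hall's condition is insufficient for infinite matchings. Let $e_0,e_1,\dots$ be an orthonormal basis and $V_n:=\operatorname{span}\{e_0,e_n\}$, $n\in\mathbb N$. No choice of $v_n\in V_n$ has all basis vectors in its linear span, although $v_n:=e_0+e_n$ gives a dense span.

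## 4. Existence of Refinement Kernels with Prescribed Complements

We can now prove the main theorem.

**Theorem 8** *Let $X$ be any nonempty set, $\Lambda$ a nonzero separable Hilbert space, and $K$, $L_j$, $j\in\mathbb J$, any $\mathcal L(\Lambda)$-valued kernels on $X$. The following statements are equivalent.*

*(i) There are weights $u_j$ such that $G:=K+\sum_jL_j^{u_j}$ converges at each point in operator norm and*

$$\mathcal H_G=\mathcal H_K\oplus\bigoplus_{j\in\mathbb J}\mathcal H_{L_j^{u_j}}.$$

*(ii) For every finite $S\subseteq X$,*

$$\sum_{j\in\mathbb J}\dim\mathcal H_{L_j}[S]\le\dim\big(\Lambda^S/\mathcal H_K[S]\big). \tag{9}$$

*Moreover, for any two kernels $K,L$, the minimum of $\dim(\mathcal H_K\cap\mathcal H_{L^u})$ over all weights $u$ equals $\Delta(\mathcal H_K,\mathcal H_L)$.*

**Proof** If (i) holds, then $\mathcal H_K[S]$ and the spaces $u_j\mathcal H_{L_j}[S]$ are linearly independent subspaces of $\Lambda^S$. Since weights have injective values, (9) follows.

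For the converse, we first note that the injective operators are residual among the Hilbert–Schmidt operators on $\Lambda$. The noninjective ones form the union of the sets

$$\{A:A\zeta=0\text{ for some }\zeta\text{ with }\|\zeta\|\le r,\ (\zeta,\eta)=1\},$$

where $r\in\mathbb N$ and $\eta$ runs through an orthonormal basis. These sets are closed by weak compactness. They are nowhere dense because injective operators are dense. Indeed, we can approximate any operator by a finite matrix, make that matrix invertible, and fill the rest of the diagonal with small nonzero square-summable entries. With Theorem 6, this already proves the last assertion.

Assume (ii). Put $\Gamma:=\ell^2(\mathbb J,\Lambda)$ and $\rho_j(x):=2^{-j}(1+\|L_j(x,x)\|)^{-1/2}$. Let $\mathcal M$ consist of the functions

$$g=(\rho_jg_j)_{j\in\mathbb J},\qquad g_j\in\mathcal H_{L_j},\qquad\|g\|^2:=\sum_j\|g_j\|^2<\infty.$$

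This is a $\Gamma$-valued RKHS, and $\dim\mathcal M[S]$ is the left side of (9). Hence $\Delta(\mathcal H_K,\mathcal M)=0$.

Let $\mathcal O$ be the set of operators in $\mathcal S$ whose restriction to each coordinate copy of $\Lambda$ is injective. Each restriction map is continuous and open, so $\mathcal O$ is residual. Theorem 6 gives $v\in\mathcal O^X$ with $\mathcal N(v)=\{0\}$. Let $v_j(x)$ be the restriction of $v(x)$ to the $j$th copy, and set $u_j:=\rho_jv_j$. Then each $u_j$ is a weight, and

$$\sum_j\|L_j^{u_j}(x,x)\|\le\|v(x)\|^2\sum_j4^{-j}<\infty.$$

Suppose that $f+\sum_ju_jg_j=0$, with $f\in\mathcal H_K$ and $\sum_j\|g_j\|^2<\infty$. The function $g:=(\rho_jg_j)_j\in\mathcal M$ satisfies $vg=-f$. Thus $g\in\mathcal N(v)$, and all terms vanish. Lemma 1 now yields (i). ■

For $\Lambda=\mathbb C$ and one complement, (9) is (2). To recover the earlier existence results, let $\mathcal H_L$ be spanned by one nonzero constant function. Then $\mathcal H_L[S]=\{0\}$ unless $S=X$. So a nontrivial refinement exists whenever $X$ is infinite, and also when $X$ is finite and $\mathcal H_K\ne\Lambda^X$. Other choices of $L$ give more.

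**Corollary 9** *The following hold for scalar kernels on $X$.*

*(i) A kernel $L$ can be weighted to refine every kernel $K$, with a weight depending on $K$, if and only if $\mathcal H_L$ contains no nonzero finitely supported function.*

*(ii) A kernel $K$ has a refinement kernel $(1+u(x)\overline{u(y)})K(x,y)$, with $u$ a weight, if and only if $\dim\mathcal H_K[S]\le|S|/2$ for all finite $S$.*

*(iii) If $X$ is infinite, then for every $K$ the Hilbert dimensions of the complements in the refinements of $K$ are exactly the cardinals $\kappa\le|X|$.*

**Proof** In (i), sufficiency follows from (2). Necessity follows by taking $\mathcal H_K=\ell^2(X)$. Part (ii) is (2) with $L=K$.

For (iii), the kernel sections of an RKHS on $X$ span a dense subspace, so its Hilbert dimension is at most $|X|$. The case $\kappa=0$ is trivial. Given $1\le\kappa\le|X|$, partition $X$ into $\kappa$ infinite parts. Put $L(x,y):=1$ if $x,y$ lie in the same part and $L(x,y):=0$ otherwise. The indicators of the parts form an orthonormal basis of $\mathcal H_L$, and (i) applies. ■

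The condition in (ii) can separate similar spaces. Let $X$ be the set of edges of the lattice $\mathbb Z^d$, each with a fixed orientation. Let $\mathcal H_K\subseteq\ell^2(X)$ consist of the flows whose net flow at every vertex is zero. Then $\dim\mathcal H_K[S]=|S|-\rho(S)$, where $\rho(S)$ is the largest number of edges of a forest in $S$. The condition becomes $|S|\le2\rho(S)$.

For $d=2$ this holds, since the horizontal edges and the vertical edges each form a forest. For $d=3$ it fails, since the $3\times3\times3$ grid has $54$ edges and $\rho=26$. Thus $K$ can be refined by a weighted copy of itself in dimension two but not in dimension three.

The proof of Theorem 8 is not constructive, and the weights cannot in general be bounded. For example, if $\mathcal H_K=\ell^2(\mathbb N)$ and $\mathcal H_L$ is spanned by $n\mapsto2^{-n}$, then (2) holds but every suitable weight is unbounded. The next section gives conditions under which much better weights exist.

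## 5. Refinement of Continuous Kernels

From now on kernels are scalar and $(X,d)$ is a metric space, not necessarily separable. We write $I$ for the set of isolated points and $X':=X\setminus I$. A kernel $K$ is continuous exactly when the map $x\mapsto K(\cdot,x)\in\mathcal H_K$ is continuous. We call $K$ *Lipschitz* if this map is Lipschitz.

### 5.1 Continuous Weights

For any kernel $K$, let $X_K$ be the set of points $x$ that are limits of a sequence $x_n\ne x$ with $\sup_nK(x_n,x_n)<\infty$. If $K$ is continuous, then $X_K=X'$. The idea of working where a discontinuous kernel is bounded comes from Steinwart (2020). Testing functions along a convergent sequence comes from Xu and Zhang (2009).

**Theorem 10** *Let $K$ be any kernel on $X$, $L$ a continuous kernel, and $\varepsilon>0$. There is a continuous $\theta:X\to[-\varepsilon,\varepsilon]$ such that, for both $u=e^{\theta}$ and $u=e^{i\theta}$,*

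$$g\in\mathcal H_L,\quad ug\in\mathcal H_K\quad\Longrightarrow\quad g=0\text{ on }X_K. \tag{10}$$

*If $K$ and $L$ are Lipschitz, then $\theta$ can be chosen with Lipschitz constant at most $\varepsilon$.*

**Proof** For $m\in\mathbb N$, let $D_m$ be a maximal subset of $X_K$ with mutual distances at least $1/m$. The set $D:=\bigcup_mD_m$ is dense in $X_K$. Since $g$ is continuous, it suffices to obtain $g=0$ on $D$.

For each $x\in D$, fix a sequence $x_n\to x$ for which $K(\cdot,x_n)$ is bounded and $r_n:=d(x_n,x)$ satisfies $0<r_{n+1}\le r_n/2$. Passing to a subsequence, we may assume that $K(\cdot,x_n)$ converges weakly to some $w$. Put $z_n:=K(\cdot,x_n)-w$. Passing to a further subsequence, we may assume that

$$|(z_k,z_n)|\le2^{-n}\ \ (k<n),\qquad\|L(\cdot,x_n)-L(\cdot,x)\|\le2^{-n}.$$

The Gram matrix of the $z_n$ has bounded absolute row sums, so it defines a bounded operator on $\ell^2$. Therefore $\sum_n|f(x_n)-(f,w)|^2<\infty$ for every $f\in\mathcal H_K$.

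Suppose that $\theta$ is continuous, $f=ug\in\mathcal H_K$ and $g(x)\ne0$. Then $f$ is continuous, so $(f,w)=f(x)$. Both $f(x_n)-f(x)$ and $g(x_n)-g(x)$ are square summable. Since $u=f/g$ near $x$, so is $u(x_n)-u(x)$. The exponential has nonzero derivative, and hence

$$s_x(\theta):=\sum_n|\theta(x_n)-\theta(x)|^2<\infty.$$

We therefore need a small $\theta$ with $s_x(\theta)=\infty$ for all $x\in D$.

Work in the Banach space of bounded continuous real functions. By the Baire theorem, it suffices to show that for all $m,N\in\mathbb N$ the set

$$\{\theta:s_x(\theta)>N\text{ for all }x\in D_m\} \tag{11}$$

has dense interior. Given $\theta$ and $\tau>0$, choose $k$ with $k\tau^2>N$. For each $x\in D_m$, select $k$ terms of its sequence with $r_n<1/(3m)$ and $|\theta(x_n)-\theta(x)|<\tau$. Take a continuous $\psi_x:X\to[0,1]$ that equals $1$ at these terms and vanishes at $x$ and outside the ball of radius $1/(3m)$ about $x$.

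These balls are uniformly separated, so $\psi:=\sum_{x\in D_m}\psi_x$ is continuous and bounded by $1$. Every $\theta'$ within $\tau$ of $\theta+4\tau\psi$ satisfies $\theta'(x_n)-\theta'(x)>\tau$ at the selected terms. Thus $\theta'$ lies in (11), which proves the first statement.

Suppose now that $K$ and $L$ are Lipschitz. We may assume in addition that the bounded vectors $(K(\cdot,x_n)-K(\cdot,x))/r_n$ converge weakly, and likewise for $L$. The difference quotients along $x_n$ of every function in $\mathcal H_K$ or $\mathcal H_L$ then converge. If $ug\in\mathcal H_K$ and $g(x)\ne0$, the quotient rule shows that $(\theta(x_n)-\theta(x))/r_n$ converges too.

Let $p_x(\theta)$ be the upper limit of this sequence minus its lower limit. On the Banach space of bounded Lipschitz real functions, $p_x$ is a seminorm bounded by twice the Lipschitz constant. Hence the sets $\{\theta:\inf_{x\in D_m}p_x(\theta)>0\}$ are open. By the Baire theorem, it remains to show that they are dense.

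For $x\in D_m$ put $\psi_x:=h(d(\cdot,x))$, where $h$ is piecewise linear with nodes $r_n$. We take $h(r_n):=r_n$ if $n$ is even and $r_{n-1}<1/(3m)$. We let $h$ vanish at the other nodes, at $0$, and beyond $r_1$. The functions $\psi_x$ take values in $[0,1]$, are $2$-Lipschitz, have disjoint supports, and satisfy $p_x(\psi_x)=1$.

Given $\theta$ and $\tau>0$, add $\tau\psi_x$ to $\theta$ for each $x\in D_m$ with $p_x(\theta)<\tau/2$. The added function is the supremum of its summands, so it is bounded by $\tau$ and is $2\tau$-Lipschitz. The resulting function has $p_x\ge\tau/2$ for all $x\in D_m$. ■

**Corollary 11** *Suppose that $X$ has no isolated points, that $L$ is continuous, and that either $K$ is continuous or $X$ is complete. Then $K+L^u$ is a refinement kernel for $K$ for some continuous weight $u$. The weight can be chosen uniformly as close to $1$ as desired, and either positive or of modulus one.*

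**Proof** By (1) and Theorem 10, it suffices to show that $X_K$ is dense. This is clear if $K$ is continuous. If $X$ is complete, the Baire theorem shows that every nonempty open set has a nonempty open subset in which one of the sets $\{x:K(x,x)\le N\}$ is dense. Since there are no isolated points, that subset lies in $X_K$. ■

When $|u|=1$, the kernel matrices of $L^u$ and $L$ have the same eigenvalues. So on $\mathbb R^d$, every continuous kernel becomes a complement for any given kernel after an arbitrarily small change of phase.

Theorem 10 also contains Theorem 1 of Steinwart (2020). If $X$ is uncountable and separable, then some set $\{x:K(x,x)\le N\}$ has an accumulation point, and so $X_K\ne\emptyset$. Taking $L\equiv1$ in (10) gives a continuous function $e^\theta\notin\mathcal H_K$.

### 5.2 Spaces with Isolated Points

We next decide on which spaces condition (2) always yields a continuous weight.

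**Proposition 12** *The following statements are equivalent for a metric space $X$.*

*(i) For all continuous kernels $K,L$ satisfying (2), there is a continuous weight $u$ such that $K+L^u$ refines $K$.*

*(ii) The set $I$ of isolated points is closed.*

**Proof** If $I$ is closed, then $X'$ is open and has no isolated points of its own. Define $u$ on $X'$ by applying Corollary 11 to the restricted kernels. Define $u$ on $I$ by applying Theorem 8 to $\mathcal H_K[I]$ and $\mathcal H_L[I]$. The resulting weight is continuous. If $f=ug$ with $f\in\mathcal H_K$ and $g\in\mathcal H_L$, the first choice makes $f$ and $g$ vanish on $X'$. The second then makes them vanish on $I$.

If $I$ is not closed, take distinct isolated points $x_n$ converging to a point of $X'$. Put $K(x_n,x_n):=n^{-2}$ and $g(x_n):=2^{-n}$, with all other values of $K$ and $g$ equal to zero. The kernels $K$ and $L(x,y):=g(x)\overline{g(y)}$ are continuous. They satisfy (2) because $g$ has infinite support. Every continuous $u$ is bounded on $\{x_n\}$, so $ug\in\mathcal H_K$, and (i) fails. ■

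### 5.3 Universal Refinement Kernels

A continuous kernel $G$ is *universal* if $\operatorname{span}\{G(\cdot,x):x\in\mathcal Z\}$ is dense in $C(\mathcal Z)$ for every compact $\mathcal Z\subseteq X$ (Micchelli et al., 2006). Equivalently, $\mathcal H_G|_{\mathcal Z}$ is dense in $C(\mathcal Z)$ for every such $\mathcal Z$. A universal kernel is strictly positive definite.

Xu and Zhang (2009, Theorem 13) proved that a continuous kernel on an infinite metric space has a nontrivial continuous refinement. They also showed that continuous refinement preserves universality. Our last result shows that refinement can always create it.

**Theorem 13** *Every continuous kernel $K$ on a metric space $X$ has a universal refinement kernel $G$. If $X$ is infinite, then $G$ can be chosen so that the complement of $\mathcal H_K$ in $\mathcal H_G$ is infinite-dimensional.*

**Proof** We refine twice, first on $X'$ and then on $I$. We shall use the fact that a closed subspace of an RKHS with continuous kernel has a continuous kernel, since its kernel sections are projections of the original ones.

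There is a continuous injection $\Phi$ of $X$ into a real Hilbert space (Dowker, 1947). For example, take the coordinates $2^{-m}\sqrt{\phi_{m,\alpha}}$, where $(\phi_{m,\alpha})_\alpha$ is a locally finite partition of unity with supports of diameter less than $1/m$. As in Christmann and Steinwart (2010), the kernel $L_0(x,y):=\exp((\Phi(x),\Phi(y)))$ is universal. Indeed, its RKHS contains all polynomials in the coordinates of $\Phi$, and the Stone–Weierstrass theorem applies.

Let $L_1$ be the kernel of the closed span of $\{L_0(\cdot,x):x\in X'\}$. Then $\mathcal H_{L_1}|_{X'}=\mathcal H_{L_0}|_{X'}$, and a function in $\mathcal H_{L_1}$ that vanishes on $X'$ is zero. By Theorem 10, $G_1:=K+L_1^u$ is a continuous refinement kernel for $K$ for some continuous weight $u$.

If $I$ is finite, let $L_2$ be the kernel of an algebraic complement of $\mathcal H_{G_1}[I]$ in $\mathbb C^I$, with any inner product. Then $G:=G_1+L_2$ is a continuous refinement kernel for $G_1$, and $\mathbb C^I\subseteq\mathcal H_G$.

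If $I$ is infinite, let $K_0$ be the kernel of $\mathcal H_{G_1}[I]$ and set

$$r(x):=K_0(x,x)^{1/2}+\min\{1,d(x,X')\},$$

with $d(x,\emptyset):=\infty$. This function is continuous, positive on $I$ and zero on $X'$.

Partition $I$ into countably infinite blocks. The vectors $K_0(\cdot,x)/r(x)$, $x\in I$, are bounded. By weak compactness, each block $B$ contains distinct points $b_k$ such that $f(b_k)/r(b_k)$ converges for every $f\in\mathcal H_{G_1}[I]$. Choose $t:I\to(0,1]$, injective on each block, such that in each block the values $t(b_k)$ enumerate the rationals in $(0,1]$. Define

$$L_2(x,y):=r(x)r(y)\min\{t(x),t(y)\}$$

if $x,y$ lie in the same block, and $L_2(x,y):=0$ otherwise.

A feature map for $L_2$ sends $x\in B$ to $r(x)\chi_{[0,t(x)]}$ in the $B$th summand of $\bigoplus_BL^2[0,1]$, and sends $X'$ to zero. Its norm at $x$ is at most $r(x)$, so $L_2$ is a continuous kernel. Each $h\in\mathcal H_{L_2}$ vanishes on $X'$. On a block $B$ it has the form $r\cdot(\phi_B\circ t)$, where $\phi_B$ is continuous on $[0,1]$ and $\phi_B(0)=0$.

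If also $h\in\mathcal H_{G_1}$, then $h\in\mathcal H_{G_1}[I]$, so $\phi_B(t(b_k))$ converges. Every point of $[0,1]$ is a cluster point of $t(b_k)$. Hence $\phi_B$ is constant, and so it is zero. Thus $G:=G_1+L_2$ is again a continuous refinement kernel for $G_1$.

In both cases $G$ refines $K$. To prove universality, let $\sigma$ be a complex Borel measure on a compact set $\mathcal Z$ that annihilates $\mathcal H_G$. We claim that $\sigma$ has no atoms in $I$. If $I$ is finite, this follows from $\mathbb C^I\subseteq\mathcal H_G$. Otherwise, $\mathcal H_{L_2}$ contains $\chi_B\,r\,t^n$ for each block $B$ and each $n\ge1$. The finite measure

$$\sum_{x\in B\cap\mathcal Z}\sigma(\{x\})\,r(x)\,\delta_{t(x)}$$

on $(0,1]$, where $\delta_{t(x)}$ denotes a point mass, therefore annihilates all polynomials that vanish at $0$. So it is zero. Since $t$ is injective on $B$ and $r>0$ there, the claim follows.

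The set $I\cap\mathcal Z$ is at most countable, so $\sigma$ is concentrated on the compact set $\mathcal Z\cap X'$. The measure $u\sigma$ annihilates $\mathcal H_{L_1}$, and hence also $\mathcal H_{L_0}$. Universality of $L_0$ gives $\sigma=0$. By the Hahn–Banach theorem, $G$ is universal.

Finally, $\mathcal H_{L_1}$ is infinite-dimensional if $X'$ is infinite, and $\mathcal H_{L_2}$ is infinite-dimensional if $I$ is infinite. ■

With the discrete metric, Theorem 13 shows that every kernel on every set has a strictly positive definite refinement kernel.

## References

R. Aharoni and R. Ziv. The intersection of two infinite matroids. *J. London Math. Soc.*, 58:513–525, 1998.

S. Amari and S. Wu. Improving support vector machine classifiers by modifying kernel functions. *Neural Networks*, 12:783–789, 1999.

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.

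A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In *Advances in Neural Information Processing Systems 23*, 2010.

C. H. Dowker. An imbedding theorem for paracompact metric spaces. *Duke Math. J.*, 14:639–645, 1947.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, Gordon and Breach, New York, 1970.

A. F. M. ter Elst and M. Sauter. Nonseparability and von Neumann's theorem for domains of unbounded operators. *J. Operator Theory*, 75:367–386, 2016.

P. A. Fillmore and J. P. Williams. On operator ranges. *Adv. Math.*, 7:254–281, 1971.

L. Lovász. Singular spaces of matrices and their application in combinatorics. *Bol. Soc. Brasil. Mat.*, 20:87–99, 1989.

C. A. Micchelli, Y. Xu and H. Zhang. Universal kernels. *Journal of Machine Learning Research*, 7:2651–2667, 2006.

R. Rado. A theorem on independence relations. *Quart. J. Math. Oxford*, 13:83–89, 1942.

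I. Steinwart. Reproducing kernel Hilbert spaces cannot contain all continuous functions on a compact metric space. arXiv:2002.03171, 2020.

N. Weaver. Linear and matrix generalizations of some combinatorial min-max theorems. arXiv:2605.30048, 2026.

Y. Xu and H. Zhang. Refinement of reproducing kernels. *Journal of Machine Learning Research*, 10:107–140, 2009.

H. Zhang, Y. Xu and Q. Zhang. Refinement of operator-valued reproducing kernels. *Journal of Machine Learning Research*, 13:91–136, 2012.

H. Zhang and L. Zhao. On the inclusion relation of reproducing kernel Hilbert spaces. *Anal. Appl.*, 11, 2013. arXiv:1106.4075.
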